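# A trade-off between non-monotonicity and complexity in smoothing-type algorithms for the second-order cone programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much smoothing-type algorithms for the second-order cone programming (SOCP) can gain by letting the residual increase. Let $\kappa$ be the initial distance to the solution set divided by the initial residual, and allow the residual and its linearization to reach $M$ times the initial residual. For $M\ge2$ we give such an algorithm, based on the CHKS function. It solves every SOCP with $r$ cones, full row rank and a primal-dual solution, from any initial point, in $O(\sqrt\kappa/M)$ steps plus $\sqrt r$ times a logarithmic term. Conversely, for $M\ge1$ and large $\kappa/M^2$, every such method needs $\Omega(\sqrt\kappa/M)$ steps in the worst case, already in four variables. The Zhang–Hager line search falls under $M=1$. Nevertheless, on a family of four-variable problems with $O(L)$-bit data, it reduces the number of iterations that the algorithm of Tang, Dong, Fang and Sun needs for accuracy $2^{-7L}$ from $\Omega(2^L)$ to $O(\log L)$, uniformly on bounded sets of initial points.

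**Keywords:** second-order cone programming; smoothing Newton algorithm; non-monotone line search; iteration complexity; lower bound

**MSC 2020:** 90C25, 90C60, 65K05

## 1. Introduction

Let $\mathcal K^n:=\{(x_1,\tilde x)\in\mathcal R\times\mathcal R^{n-1}: x_1\ge\|\tilde x\|\}$ be the second-order cone, with $\mathcal K^1=\mathcal R_+$, and let $\mathcal K=\mathcal K^{n_1}\times\dots\times\mathcal K^{n_r}$. We consider the second-order cone programming (SOCP) problem and its dual,

$$\text{(P)}\quad\min\{c^{\mathrm T}x: Ax=b,\ x\in\mathcal K\},\qquad \text{(D)}\quad\max\{b^{\mathrm T}y: A^{\mathrm T}y+s=c,\ s\in\mathcal K\}.$$

In the notation of Section 2, the optimality conditions read

$$G(x,y,s):=\big(b-Ax,\ c-A^{\mathrm T}y-s,\ \varphi_{\rm NR}(x,s)\big)=0,\tag{1.1}$$

where $\varphi_{\rm NR}(x,s):=x+s-\sqrt{(x-s)^2}$.

**Assumption 1.1.** The matrix $A$ has full row rank, and (1.1) has a solution.

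Smoothing-type algorithms (see, e.g., [3], [13]) replace $\varphi_{\rm NR}$ by a smooth function. We use the CHKS function and its regularization due to Huang, Han and Chen [11],

$$\psi(\mu,x,s):=x+s-\sqrt{(x-s)^2+4\mu^2\mathbf e},\qquad \varphi(\mu,x,s):=\psi(\mu,x+\mu s,s+\mu x).$$

For $z=(\mu,x,y,s)$ put

$$H_\psi(z):=\big(\mu,\ b-Ax,\ c-A^{\mathrm T}y-s,\ \psi(\mu,x,s)\big),$$

and define $H_\varphi$ in the same way. Newton's method is applied to one of these maps $H$, with a line search on $\Psi:=\|H\|^2$.

Tang, Dong, Fang and Sun [15] equipped this method with the non-monotone line search of Zhang and Hager [16]. They proved the same kind of global and local convergence as in the monotone case, and they observed somewhat smaller iteration counts. Their theory does not distinguish the two line searches. This raises the question of what non-monotonicity can provably gain.

The known complexity results do not answer it. Hotta, Inaba and Yoshise [10] obtained a bound polynomial in $1/\varepsilon$ for monotone linear complementarity problems. Dai, Diao, Liu and Zhang [6] recently obtained a bound of order $\sqrt r\log(1/\varepsilon)$ under strict feasibility. Their two-phase method is governed by Newton decrements and not by $\Psi$. On the negative side, Dussault, Frappier and Gilbert [7] proved a lower bound equal to the dimension for a globalized Newton-min algorithm.

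We measure non-monotonicity as follows. Given $z^0$ with $\mu_0>0$, let $\rho:=\|H(z^0)\|$, let $D$ be the distance from $(x^0,y^0,s^0)$ to the solution set of (1.1), and let $\kappa:=D/\rho$.

**Definition 1.1.** Let $M\ge1$. A sequence $\{z^k\}$ with all $\mu_k>0$ is *$M$-controlled* if, for all $k$,

$$\|H(z^k)\|\le M\rho,\qquad \|H(z^k)+H'(z^k)(z^{k+1}-z^k)\|\le M\rho .$$

Damped Newton, inexact Newton, Levenberg–Marquardt and trust-region steps do not increase the linearized residual. For them the second inequality follows from the first. The monotone line search and the non-monotone ones of [9] and [16] all give $M=1$.

We prove three results.

1. Under Assumption 1.1, for $H_\psi$ and every $M\ge2$, an $M$-controlled smoothing Newton algorithm needs $O(\sqrt\kappa/M)$ steps plus $\sqrt r$ times a logarithmic term (Theorem 4.1). The initial point is arbitrary, and neither strict feasibility nor knowledge of $D$ is required.
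2. For $H_\psi$ and $H_\varphi$, every $M\ge1$ and large $\kappa/M^2$, there are a problem over $\mathcal K^3\times\mathcal K^1$ and an initial point from which every $M$-controlled sequence needs $\Omega(\sqrt\kappa/M)$ steps (Theorem 4.2). Thus the first term of the upper bound is optimal up to an absolute constant.
3. On a family of problems over the same cone, the algorithm of [15] with the monotone line search needs a number of iterations exponential in the bit length, from every initial point. With any fixed positive Zhang–Hager weight it needs only logarithmically many, uniformly on bounded sets of initial points (Theorem 5.1).

Several ingredients have earlier sources. That curved valleys force short monotone steps is the classical motivation of [4] and [9], and lower bounds by counting line segments near a curve appear in [2]. The link between $\psi$ and the logarithmic barrier is exploited in [5] and [6]. Our perturbed problems are those of infeasible interior-point methods such as [14]. Path lengths are estimated by the Cauchy–Schwarz inequality in [12].

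Section 2 collects preliminaries, and Section 3 presents the algorithm. Section 4 proves the upper and lower bounds. Section 5 compares the two line searches, and Section 6 concludes.

All norms are Euclidean. We write $G(z)$ for $G(x,y,s)$, and $a_\pm:=\max\{\pm a,0\}$. The letter $C$ denotes positive constants that may change from line to line. They are absolute, except in Section 5.

## 2. Preliminaries

We recall standard facts on Euclidean Jordan algebras from [1] and [8]. On one cone, $x\circ s:=(x^{\mathrm T}s,\ x_1\tilde s+s_1\tilde x)=:L_xs$, with identity $\mathbf e=(1,0)$. The spectral values of $x$ are $x_1\mp\|\tilde x\|$. Its spectral vectors are $c_{1,2}=\frac12(1,\mp\mathbf n)$, where $\mathbf n$ is a unit vector with $\tilde x=\|\tilde x\|\mathbf n$. On $\mathcal K^1$ we count the spectral value twice. Scalar functions act on spectral values, and all operations are blockwise on $\mathcal K$.

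Summing over the $2r$ spectral values of $u$, we have $\langle f(u),g(u)\rangle=\frac12\sum f(\lambda)g(\lambda)$. In particular,

$$\|\mathbf e\|^2=r,\qquad |\lambda|\le\sqrt2\|u\|,\qquad\|u^2\|\le\sqrt2\|u\|^2 .$$

For $x\in\operatorname{int}\mathcal K$, the matrix $P_x:=2L_x^2-L_{x^2}$ is positive definite, maps $\mathcal K$ onto itself, and satisfies

$$P_x^{1/2}=P_{\sqrt x},\quad P_x^{-1}=P_{x^{-1}}=L_x^{-1}L_{x^{-1}},\quad P_x^{-1/2}x=\mathbf e,\quad \|P_x^{-1/2}\|=1/\lambda_{\min}(x).$$

Put $\|u\|_x:=\|P_x^{-1/2}u\|$. For $v\in\operatorname{int}\mathcal K$ we have $(P_xv)^{-1}=P_x^{-1}v^{-1}$ and $\|P_xu\|_{P_xv}=\|u\|_v$. If $u$ and $v$ share their spectral vectors, then $\|u\|_v=\|v^{-1}\circ u\|$. If $s=\mu^2x^{-1}$, then $P_s^{-1/2}=\mu^{-2}P_x^{1/2}$, so

$$\langle u,u'\rangle=\mu^2\langle P_x^{-1/2}u,\ P_s^{-1/2}u'\rangle.\tag{2.1}$$

With $w=x-s$, the vectors $w_\pm\in\mathcal K$ are complementary, and

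$$\varphi_{\rm NR}(x,s)=2(x-w_+)=2(s-w_-),\qquad\|\psi(\mu,x,s)-\varphi_{\rm NR}(x,s)\|\le2\mu\sqrt r.\tag{2.2}$$

**Lemma 2.1.** *Let $\mu>0$, $w=x-s$, $g=\sqrt{w^2+4\mu^2\mathbf e}$, and*

$$\hat x:=x-\tfrac12\psi(\mu,x,s)=\tfrac12(g+w),\qquad\hat s:=s-\tfrac12\psi(\mu,x,s)=\tfrac12(g-w).$$

*Then $\hat x,\hat s\in\operatorname{int}\mathcal K$, $\hat s=\mu^2\hat x^{-1}$, and the map $w\mapsto g$ is nonexpansive. The linearization of $\psi$ at $(\mu,x,s)$, evaluated at $(\mu^+,x^+,s^+)$, equals*

$$2L_g^{-1}\big(\hat s\circ x^++\hat x\circ s^+-2\mu\mu^+\mathbf e\big).\tag{2.3}$$

*Proof.* The first two assertions follow from the spectral decomposition of $w$. Differentiation gives $g\circ dg=w\circ dw+4\mu\,d\mu\,\mathbf e$. The matrices $L_g$ and $L_w$ commute and $L_g\pm L_w$ are positive definite, so $\|L_g^{-1}L_w\|\le1$. Since $\psi$ is positively homogeneous, its linearization equals $\psi'(\mu,x,s)(\mu^+,x^+,s^+)$, which is (2.3). □

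By the chain rule, the linearization of $\varphi$ is also given by (2.3). In that case $g,\hat x,\hat s$ are formed from $(x+\mu s,s+\mu x)$, and $x^+,s^+$ are replaced by

$$X:=x^++\mu s^++(\mu^+-\mu)s,\qquad S:=s^++\mu x^++(\mu^+-\mu)x.\tag{2.4}$$

## 3. The algorithm

In this section Assumption 1.1 holds and $H=H_\psi$. Write $H(z^0)=(\mu_0,F^0)$ and $\psi^0:=\psi(\mu_0,x^0,s^0)$. The algorithm first raises $\mu$ to a fixed fraction of the permitted residual. It then removes $F^0$, and only afterwards lowers $\mu$.

The *step from $z$ with target $(\mu^+,\theta^+)$* leads to the point $z^+$ given by

$$H(z)+H'(z)(z^+-z)=(\mu^+,\theta^+F^0).\tag{3.1}$$

Put $p^+:=x^+-\frac12\theta^+\psi^0$, $q^+:=s^+-\frac12\theta^+\psi^0$ and $\nu:=\mu^+/\mu$. By (2.3), the last block of (3.1) says that $\hat s\circ p^++\hat x\circ q^+=2\mu\mu^+\mathbf e$. Applying $P_{\hat s}^{-1/2}L_{\hat x}^{-1}$, we see that there is a vector $u$ with

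$$P_{\hat x}^{-1/2}p^+=\nu(\mathbf e+u),\qquad P_{\hat s}^{-1/2}q^+=\nu(\mathbf e-u).\tag{3.2}$$

We call $\|u\|$ the *size* of the step.

The matrix $H'(z)$ is invertible. Indeed, a vector in its kernel satisfies $\Delta\mu=0$, $\Delta x\perp\Delta s$ and $P_{\hat x}^{-1/2}\Delta x=-P_{\hat s}^{-1/2}\Delta s$. It therefore vanishes by (2.1) and the rank assumption.

**Algorithm 3.1** (A smoothing-type algorithm with prescribed non-monotonicity).

*Step 0:* Choose any $z^0$ with $\mu_0>0$, $M\ge2$ and $\varepsilon\in(0,\rho]$. Set $\bar\mu:=M\rho/2$, $\theta_*:=\varepsilon/(2\rho)$, $\varkappa:=1/(20\sqrt r)$ and $(z,\theta):=(z^0,1)$. Each step below replaces $(z,\theta)$ by $(z^+,\theta^+)$.

*Step 1:* While $\mu<\bar\mu$, take the step with target $(\min\{\bar\mu,(1+\varkappa)\mu\},1)$.

*Step 2:* While $\theta>\theta_*$, take the step with target $(\bar\mu,\theta^+)$, where $\theta^+$ is the least number in $[\theta_*,\theta]$ for which the size is at most $1/10$.

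*Step 3:* While $\mu>\varepsilon/(8\sqrt r)$, take the step with target $((1-\varkappa)\mu,\theta_*)$.

In Step 2 the vector $u$ is affine in $\theta^+$, so $\theta^+$ is found from a scalar quadratic equation. Every step uses one factorization of $H'(z)$.

We call $(z,\theta)$ *centered* if

$$H(z)=(\mu,\theta F^0)-(0,0,0,2d)\quad\text{with}\quad\|d\|_{\hat x}\le\tfrac1{50},\quad\|d\|_{\hat s}\le\tfrac1{50}.\tag{3.3}$$

For a centered pair put $\xi:=P_{\hat x}^{-1/2}d$, $\zeta:=P_{\hat s}^{-1/2}d$ and

$$p:=x-\tfrac12\theta\psi^0=P_{\hat x}^{1/2}(\mathbf e-\xi),\qquad q:=s-\tfrac12\theta\psi^0=P_{\hat s}^{1/2}(\mathbf e-\zeta).\tag{3.4}$$

Both $p$ and $q$ lie in $\operatorname{int}\mathcal K$. Let $(x^*,y^*,s^*)$ be the solution nearest to $(x^0,y^0,s^0)$. The linear blocks of (3.3) give

$$p-\theta\hat x^0-(1-\theta)x^*\in\ker A,\qquad q-\theta\hat s^0-(1-\theta)s^*\in\operatorname{range}A^{\mathrm T}.\tag{3.5}$$

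The same relations hold for $(p^+,q^+,\theta^+)$ after any step.

**Lemma 3.1.** *A step of size at most $1/10$ with $\mu^+>0$ leads to a centered pair.*

*Proof.* The equation in (3.3) holds at $z^+$ with $d:=\hat x^+-p^+=\hat s^+-q^+$. By (3.2), $q^+\in\operatorname{int}\mathcal K$. The vector

$$\tilde p:=(\mu^+)^2(q^+)^{-1}=\nu P_{\hat x}^{1/2}(\mathbf e-u)^{-1}$$

satisfies $\|\tilde p-p^+\|_{\tilde p}=\|u^2\|\le\sqrt2/100$. Let $f:=P_{q^+}^{-1/2}d$. Since $\hat x^+=(\mu^+)^2(q^++d)^{-1}$, we obtain from (2.1) that

$$\frac{\|f\|^2}{1+\sqrt2\|f\|}\le\langle\mathbf e-(\mathbf e+f)^{-1},f\rangle=\frac{\langle\tilde p-\hat x^+,d\rangle}{(\mu^+)^2}=\frac{\langle\tilde p-p^+,d\rangle-\|d\|^2}{(\mu^+)^2}\le\frac{\sqrt2}{100}\|f\|.$$

Hence $\|f\|\le\sqrt2/98$, and

$$\|d\|_{\hat s^+}=\|(\mathbf e+f)^{-1}\circ f\|\le\sqrt2/96<1/50.$$

The bound on $\|d\|_{\hat x^+}$ follows by symmetry. □

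**Theorem 3.1.** *Under Assumption 1.1, Algorithm 3.1 is well-defined, all its pairs are centered, and its iterates are $M$-controlled. At termination, $\|H(z)\|\le\varepsilon$ and $\|G(z)\|\le\varepsilon$.*

*Proof.* The initial pair is centered with $d=0$. Consider a step from a centered pair with $\theta^+=\theta$. By (3.5), $p^+-p\perp q^+-q$. By (2.1), (3.2) and (3.4), the vectors $(\nu-1)\mathbf e+\nu u+\xi$ and $(\nu-1)\mathbf e-\nu u+\zeta$ are then orthogonal. Their sum and difference have equal norms, so

$$\nu\|u\|\le|\nu-1|\sqrt r+\tfrac1{25}.$$

Thus the size is at most $0.09/0.95<1/10$ in Steps 1 and 3. In Step 2 the choice $\theta^+=\theta$ has size at most $1/25$, so the required $\theta^+<\theta$ exists. By Lemma 3.1, all pairs are centered.

By (2.1), $\|d\|^2=\mu^2\langle\xi,\zeta\rangle\le(\mu/50)^2$. Since $\mu_0\le\rho\le\bar\mu$, we always have $\mu\le\bar\mu$. Hence both norms in Definition 1.1 are at most $\sqrt{\bar\mu^2+\rho^2}+\bar\mu/25\le M\rho$. At termination, (2.2) and (3.3) bound both $\|H(z)\|$ and $\|G(z)\|$ by $\theta_*\rho+\mu/25+2\mu\sqrt r\le\varepsilon$. □

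## 4. Complexity analysis

We first bound the number of steps of Algorithm 3.1. The main observation is that a short step in $\theta$ forces a large increase of a quantity that can be bounded a priori.

**Theorem 4.1.** *Suppose that Assumption 1.1 holds, $H=H_\psi$, $M\ge2$ and $0<\varepsilon\le\rho$. Let $U:=\|z^0\|+D+\rho$. Then Algorithm 3.1 terminates after at most*

$$C\Big(\frac{\sqrt\kappa}{M}+\sqrt r\,\log\frac{rMU}{\min\{\mu_0,\varepsilon\}}\Big)$$

*steps, where $C$ is an absolute constant.*

*Proof.* The second term covers Steps 1 and 3. Consider Step 2, where $\mu=\bar\mu\ge\mu_0$. Put

$$a_x:=\hat x^0-x^*,\qquad a_s:=\hat s^0-s^*,\qquad E:=\langle a_s,p\rangle+\langle a_x,q\rangle-\theta\langle a_x,a_s\rangle .$$

*Increase of $E$.* Every step except possibly the last has $\|u\|=1/10$. For such a step let $\alpha:=\theta-\theta^+$. By (3.5),

$$p^+-p+\alpha a_x\ \perp\ q^+-q+\alpha a_s.\tag{4.1}$$

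Expanding this relation and using (2.1), (3.2) and (3.4), we get

$$\alpha(E^+-E)=-\langle p^+-p,q^+-q\rangle=\mu^2\langle u+\xi,u-\zeta\rangle\ge\frac{\mu^2}{200}.\tag{4.2}$$

*Size of $E$.* Let $\Pi:=\langle\hat x^0,s^*\rangle+\langle\hat s^0,x^*\rangle\ge0$, so that $\langle a_x,a_s\rangle=r\mu_0^2-\Pi$. Writing $F^0=(F_1,F_2,\psi^0)$, we also have

$$\langle a_x,a_s\rangle=\langle F_1,y^0-y^*\rangle-\langle F_2,x^0-x^*\rangle-\tfrac12\langle\psi^0,x^0-x^*+s^0-s^*\rangle+\tfrac14\|\psi^0\|^2\ge-2\rho D.$$

Hence $\Pi\le r\mu^2+2\rho D$. The numbers

$$\Lambda_0:=\langle\hat s^0,p\rangle+\langle\hat x^0,q\rangle,\qquad\Lambda_*:=\langle s^*,p\rangle+\langle x^*,q\rangle$$

are nonnegative, and $\langle p,q\rangle\le2r\mu^2$ by (3.4). The orthogonality of the two vectors in (3.5) gives

$$\theta\Lambda_0+(1-\theta)\Lambda_*=\langle p,q\rangle+\theta^2r\mu_0^2+\theta(1-\theta)\Pi\le3r\mu^2+\theta(1-\theta)\Pi.\tag{4.3}$$

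Since $E=\Lambda_0-\Lambda_*-\theta\langle a_x,a_s\rangle$, it follows for $0<\theta<1$ that

$$|E|\le\frac{6r\mu^2}{\min\{\theta,1-\theta\}}+4\rho D.\tag{4.4}$$

*The first step.* Suppose that the first step is not the last. At $\theta=1$, (4.3) gives

$$\tfrac12\lambda_{\min}(\hat x^0)\lambda_{\max}(q)\le\Lambda_0\le3r\mu^2.$$

Moreover, $2q-\hat s\in\mathcal K$ by (3.4), and $\lambda_{\min}(\hat x^0)=\mu_0^2/\lambda_{\max}(\hat s^0)\ge\mu_0^2/(3U)$. Therefore

$$\|a_x\|_{\hat x}\le\|a_x\|\lambda_{\max}(\hat s)/\mu^2\le36rU^2/\mu_0^2,$$

and the same bound holds for $\|a_s\|_{\hat s}$. Scaling (4.1) as in the proof of Theorem 3.1 yields $\|u\|\le\frac1{25}+\alpha(\|a_x\|_{\hat x}+\|a_s\|_{\hat s})$. Thus the first step has $\alpha\ge\mu_0^2/(1200rU^2)$.

*Counting.* The later values of $\theta$ are consequently covered by at most $C\log(2rU/\min\{\mu_0,\varepsilon\})$ intervals of the form $[\ell,2\ell]$ or $[1-2\ell,1-\ell]$, with $\ell=2^{-j}$ and $j\ge2$. At most one step leaves each interval. Suppose that $N$ steps, other than the last, begin and end in one interval. These steps are consecutive, so (4.2), (4.4) and the Cauchy–Schwarz inequality give

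$$\frac{N^2\mu^2}{200}\le\Big(\sum\alpha\Big)\Big(\sum(E^+-E)\Big)\le12r\mu^2+8\ell\rho D.$$

Hence $N\le C(\sqrt r+\sqrt{\ell\rho D}/\mu)$. The sum of $\sqrt\ell$ over all intervals is bounded, and $\sqrt{\rho D}/\bar\mu=2\sqrt\kappa/M$. This proves the theorem. □

For $M\ge\max\{2,\sqrt\kappa\}$ only the logarithmic term remains. We now show that the other term cannot be improved. For $\omega,\eta\in(0,1]$ and $t\in(0,\frac12]$, consider the problem

$$\mathrm Q(\omega,\eta,t)\qquad\min\{-\omega x_2:\ x_1=1,\ x_4-\eta x_3=-\eta t,\ x\in\mathcal K^3\times\mathcal K^1\}.$$

It maximizes $x_2$ over the unit disc subject to $x_3\ge t$. The dual equations reduce to $s_2=-\omega$ and $s_3=-\eta s_4$. Both problems are strictly feasible, and the singular values of $A$ lie in $[1,\sqrt2]$. The solution is unique and strictly complementary:

$$x^*=(1,\sqrt{1-t^2},t,0),\qquad s^*=\frac{\omega}{\sqrt{1-t^2}}\big(1,-\sqrt{1-t^2},-t,t/\eta\big).$$

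We also use the point

$$x^\circ=(1,1,0,-\eta t),\qquad y^\circ=(-\omega,0),\qquad s^\circ=(\omega,-\omega,0,0).$$

It satisfies the linear equations, and $\varphi_{\rm NR}(x^\circ,s^\circ)=(0,0,0,-2\eta t)$. A bar denotes the $\mathcal K^3$-block of a vector.

**Lemma 4.1.** *Consider $\mathrm Q(\omega,\eta,t)$ and a point $z$ with $\mu>0$.*

(i) *If $(x',y',s')$ satisfies the linear equations, then*

$$\min\{1,\mu\}\|(x-x',s-s')\|\le C(1+\mu)\|H_\varphi(z)\|+\|\varphi(\mu,x',s')\|.$$

(ii) *Let $H\in\{H_\psi,H_\varphi\}$, $\eta t\le\tau\le1$ and $\|H(z)\|\le\tau$. Then $\|G(z)\|\le C\tau$. If $H=H_\varphi$, then also $\mu\|(x,s)\|\le C\tau$.*

*Proof.* Suppose first that $z$ satisfies the linear equations. Then $\Delta x:=x-x'$ and $\Delta s:=s-s'$ are orthogonal, and Lemma 2.1 gives

$$\begin{aligned}\|\varphi(\mu,x,s)-\varphi(\mu,x',s')\|&\ge(1+\mu)\|\Delta x+\Delta s\|-|1-\mu|\,\|\Delta x-\Delta s\|\\&=2\min\{1,\mu\}\|(\Delta x,\Delta s)\|.\end{aligned}$$

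In general, the linear equations can be restored by moving $(x,s)$ by at most $\|H_\varphi(z)\|$. Since $\varphi$ is $C(1+\mu)$-Lipschitz in $(x,s)$, (i) follows.

For $H_\psi$, (ii) follows from (2.2). For $H_\varphi$, apply (i) with $(x^\circ,y^\circ,s^\circ)$ and use

$$\|\varphi(\mu,x,s)-\varphi_{\rm NR}(x,s)\|\le C\mu(1+\|(x,s)\|),\tag{4.5}$$

first at $(x^\circ,s^\circ)$ and then at $(x,s)$. □

**Lemma 4.2.** *There is an absolute constant $C_0\ge2$ with the following property. Consider $\mathrm Q(\omega,\eta,t)$, $H\in\{H_\psi,H_\varphi\}$ and $\eta t\le\tau\le\omega/C_0$. If $\mu,\mu^+>0$ and*

$$\|H(z)\|\le\tau,\qquad\|H(z^+)\|\le\tau,\qquad\|H(z)+H'(z)(z^+-z)\|\le\tau,$$

*then $|x_3^+-x_3|\le C_0\sqrt\tau$.*

*Proof.* By Lemma 4.1 and (2.2), the vectors $x,s,x^+,s^+$ are within $C\tau$ of $\mathcal K$. The smaller spectral value of $\bar x-\bar s$ is nonpositive. Otherwise (2.2) would give $\|\bar s\|\le C\tau$, which contradicts $|s_2+\omega|\le\tau$ when $C_0$ is large. Let $c_1=\frac12(1,-\mathbf n)$ be the corresponding spectral vector.

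Let $(X,S)$ be given by (2.4) if $H=H_\varphi$, and let $(X,S)=(x^+,s^+)$ otherwise. Take the inner product of the $\mathcal K^3$-block of (2.3) with $c_1$. This vector is a common eigenvector of $L_{\hat x}$ and $L_{\hat s}$. The two eigenvalues have sum at least $2\mu$, and that of $L_{\hat s}$ is not the smaller one. Hence

$$a\langle c_1,\bar X\rangle+(1-a)\langle c_1,\bar S\rangle\le\tau\quad\text{for some }a\in[\tfrac12,1].$$

Since $c_1\in\mathcal K^3$, each term of (2.4) with a positive coefficient contributes at least $-C\tau$. The terms $-\mu s$ and $-\mu x$ have norm at most $C\tau$ by Lemma 4.1. Thus, for either $H$,

$$\langle c_1,\bar X\rangle\ge\langle c_1,\bar x^+\rangle-C\tau,\qquad\langle c_1,\bar S\rangle\ge-C\tau.$$

We conclude that $\langle c_1,\bar x^+\rangle\le C\tau$.

As $|x_1^+-1|\le\tau$, we now have $\langle\mathbf n,(x_2^+,x_3^+)\rangle\ge1-C\tau$ and $\|(x_2^+,x_3^+)\|\le1+C\tau$. Therefore $\|(x_2^+,x_3^+)-\mathbf n\|^2\le C\tau$. The same argument with $z^+=z$ gives $\|(x_2,x_3)-\mathbf n\|^2\le C\tau$, and the claim follows. □

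**Theorem 4.2.** *There is an absolute constant $c_0>0$ with the following property. Let $H\in\{H_\psi,H_\varphi\}$, $M\ge1$ and $\kappa_0\ge M^2/c_0$. Then there are a problem $\mathrm Q(\omega,\eta,\frac12)$ and an initial point with $\kappa\le\kappa_0$ such that every $M$-controlled sequence satisfies*

$$\|G(z^k)\|>\rho/10\qquad\text{for all }k\le c_0\sqrt{\kappa_0}/M.$$

*Proof.* For $\eta$ to be chosen, set $\tau:=2M\eta$, $\omega:=C_0\tau$ and $z^0:=(\mu_0,x^\circ,y^\circ,s^\circ)$. Here $\|G(z^0)\|=\eta$. We take $\mu_0/\eta$ to be a small absolute constant, so that $\eta/2\le\rho\le2\eta$.

The formula for the solution gives $D\le C(1+\omega/\eta)\le C'M$ with an absolute constant $C'$. Choose $\eta:=2C'M/\kappa_0$. Then $\kappa\le\kappa_0$ and $\tau=4C'M^2/\kappa_0$. If $c_0$ is small, then $\eta\le\omega\le1$.

Since $M\rho\le\tau$ and $x_3^0=0$, Lemma 4.2 gives $x_3^k\le1/4$ for all $k\le1/(4C_0\sqrt\tau)$. For such an iterate,

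$$\frac\eta4\le\big(x_4-\eta x_3+\tfrac12\eta\big)-\min\{x_4,s_4\}\le\frac{\sqrt5}2\|G(z^k)\|.$$

Hence $\|G(z^k)\|>\eta/5\ge\rho/10$. □

**Remark 4.1.** For $H_\psi$, $M\ge2$ and $\varepsilon=\rho/10$, Algorithm 3.1 solves these instances in $O(\sqrt{\kappa_0}/M+\log\kappa_0)$ steps. The two theorems therefore agree on them up to a constant factor and an additive logarithm. The lower bound does not depend on how the directions, step sizes or later smoothing parameters are chosen.

## 5. Comparison of the monotone and non-monotone line searches

In this section $H=H_\varphi$. We recall the algorithm of [15].

**Algorithm 5.1** (Algorithm 3.1 of [15]). Choose $\delta,\gamma\in(0,1)$, $\sigma\in(0,\frac12)$, $\mu_0>0$ with $\mu_0\gamma<1$, and $0\le\lambda_{\min}<\lambda_{\max}<1$. Put $\vartheta:=2\sigma(1-\mu_0\gamma)$, $\Gamma_0:=\Psi(z^0)$ and $Q_0:=1$. For $k=0,1,\dots$, do the following.

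*Step 1:* With $\beta_k:=\gamma\min\{1,\Psi(z^0),\dots,\Psi(z^k)\}$, solve

$$H(z^k)+H'(z^k)\Delta z^k=(\mu_0\beta_k,0,0,0).$$

*Step 2:* Set $z^{k+1}:=z^k+\alpha_k\Delta z^k$, where $\alpha_k$ is the largest of $1,\delta,\delta^2,\dots$ for which $\Psi(z^{k+1})\le(1-\vartheta\alpha_k)\Gamma_k$.

*Step 3:* Choose $\lambda_k\in[\lambda_{\min},\lambda_{\max}]$. Set $Q_{k+1}:=\lambda_kQ_k+1$ and $\Gamma_{k+1}:=(\lambda_kQ_k\Gamma_k+\Psi(z^{k+1}))/Q_{k+1}$.

The choice $\lambda_k\equiv0$ is the monotone line search. Suppose that $A$ has full row rank. It is shown in [15, Lemmas 3.1, 3.2, 4.1, Theorem 3.2 and (4.3)] that $H'(z)$ is invertible for $\mu>0$, that the algorithm is well-defined, and that

$$\begin{gathered}\mu_0\beta_k\le\mu_{k+1}\le\mu_k,\qquad\Psi'(z^k)\Delta z^k\le-2(1-\mu_0\gamma)\Psi(z^k),\\ \Psi(z^{k+1})\le\Gamma_{k+1}\le\big(1-\vartheta(1-\lambda_{\max})\alpha_k\big)\Gamma_k.\end{gathered}\tag{5.1}$$

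The linearized residual of each step is at most $\|H(z^k)\|$. The iterates are thus $1$-controlled, and Theorem 4.2 applies for all weights $\lambda_k$. On a given problem, however, the weights can be decisive.

**Theorem 5.1.** *Fix the parameters of Algorithm 5.1 and apply it to $\mathrm Q(1,t^3,t)$.*

(i) *Let $\lambda_k\equiv0$. There are $t_0,c'>0$ such that, for all $t\le t_0$ and every $(x^0,y^0,s^0)$,*

$$\|H(z^k)\|>t^7\qquad\text{for all }k\le c'/t.$$

(ii) *Let $\lambda_{\min}>0$ and $R>0$. There are $t_0,N_0>0$ such that, for all $t\le t_0$, $\|(x^0,y^0,s^0)\|\le R$ and $\varepsilon\in(0,\frac14]$,*

$$\|H(z^k)\|\le\varepsilon\qquad\text{for some }k\le N_0+4\log_2\log_2(1/\varepsilon).$$

For $t=2^{-L}$ and $\varepsilon=2^{-7L}$, the two iteration counts are $\Omega(2^L)$ and $O(\log L)$. The parameters and initial points used in the experiments of [15] are covered.

From now on $\eta=t^3$, and $t$ is sufficiently small. Constants may depend on the parameters and on $R$, but not on $t$. For a point $z$ we write

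$$h:=\|H(z)\|,\quad v:=\eta s_4,\quad\zeta:=(\mu,\bar x,\bar s),\quad\zeta^\circ:=(0,\bar x^\circ,\bar s^\circ),\quad d:=\|\zeta-\zeta^\circ\|.$$

A superscript $+$ refers to the full Newton point $z^+=z+\Delta z$. It satisfies $0<\mu^+\le\mu$ and

$$x_1^+=1,\qquad s_2^+=-1,\qquad s_3^+=-v^+,\qquad x_4^+=\eta(x_3^+-t).$$

**Lemma 5.1.** (i) *If $d$ is sufficiently small, then*

$$|x_2^+-1|+|s_1^+-1|+|x_3^+-v^+|\le C(d^2+\mu^++d|v^+|),\qquad d^+\le C(d^2+\mu^++|v^+|).\tag{5.2}$$

*If $d^+$ is also sufficiently small, then*

$$h^+\le C\big(\|\zeta^+-\zeta\|^2+|x_4^+|+(s_4^+)_-+\mu^+(1+|s_4^+|)\big).\tag{5.3}$$

(ii) *We have $s_4^+=B-\chi x_4^+$ with $\chi>0$. Here $B$ is a convex combination of $\mu x_4$, $s_4$ and a number in $(0,\sqrt\mu\,]$, and the weight of $s_4$ is at most $\mu\chi$. With $W:=(1-\mu)(s_4-x_4)$ and $\hat s_4=\frac12(W+\sqrt{W^2+4\mu^2})$,*

$$\chi\le\max\{\mu,1/\mu\},\qquad\chi\le\mu+\hat s_4^2/\mu^2,\qquad1/\chi\le\mu+\mu^2/\hat s_4^2.\tag{5.4}$$

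*Proof.* (i) The $\mathcal K^3$-block $\bar\varphi$ of $\varphi$ vanishes at $\zeta^\circ$. It is analytic near this point, because $\bar x^\circ-\bar s^\circ=(0,2,0)$ is invertible. On directions with $\Delta\mu=\Delta x_1=\Delta s_2=0$, its derivative at $\zeta^\circ$ is

$$(\Delta s_1-\Delta x_2,\ \Delta s_1+\Delta x_2,\ \Delta x_3+\Delta s_3).\tag{5.5}$$

The Newton equation gives $\bar\varphi'(\zeta^\circ)(\zeta^+-\zeta^\circ)=O(d^2+dd^+)$. With (5.5), this yields (5.2) after the term $dd^+$ is absorbed. Estimate (5.3) follows from Taylor's formula for $\bar\varphi$ and from (4.5) for the fourth component.

(ii) By (2.3) and (2.4), the fourth component of the Newton equation is $\hat s_4X_4+\hat x_4S_4=2\mu\mu^+$, where $\hat x_4\hat s_4=\mu^2$. Solving for $s_4^+$ gives

$$\chi=\frac{\hat s_4+\mu\hat x_4}{\hat x_4+\mu\hat s_4},\qquad B=\frac{\mu^+}\mu\cdot\frac{2\mu^2}{\hat x_4+\mu\hat s_4}+\Big(1-\frac{\mu^+}\mu\Big)\frac{\hat x_4\cdot\mu x_4+\mu\hat s_4\cdot s_4}{\hat x_4+\mu\hat s_4}.$$

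All assertions follow, since $\hat x_4+\mu\hat s_4\ge2\mu^{3/2}$. □

The next lemma shows that both line searches lead to a point with a very small residual at which $x_3$ is still much smaller than $t$.

**Lemma 5.2.** *Let $\|(x^0,y^0,s^0)\|\le R$, and let the weights $\lambda_k$ be arbitrary. There are indices $k_1<k_2$ with $k_1\le C$ and $\Gamma_{k_1}\ge1/C$ such that*

(a) *$h_k>t^4$ for $k<k_2$, and $h_{k_1+j}\le2^{-2^j}$ for $0\le j<k_2-k_1$;*

(b) *at $z^{k_2}$ the linear equations hold, $h\le Ct^4$, $d\le Ct^3$ and $|s_4|\le C$.*

*Proof.* Let $\bar h\in(0,1)$ be a small constant, fixed below. Constants $C$ do not depend on $\bar h$, while constants $\bar C$ may. Let $k_1$ be the first index with $h\le\bar h$.

*The iterations up to $k_1$.* By (5.1), $\mu\ge\mu_0\gamma\bar h^2$ at these iterates and along the search segments that lead to them. In particular, $\Gamma_{k_1}\ge1/\bar C$. By Lemma 4.1(i) and $\Psi\le\Gamma_0$, the iterates have norm at most $\bar C$.

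The matrix $H'(z)$ is invertible and continuous in $(z,t)$ for $\mu>0$ and $t\in[0,\frac12]$. By compactness, the directions and the second derivatives of $\Psi$ on the search segments are bounded by $\bar C$. Now (5.1) gives $\alpha_k\ge1/\bar C$ for $k<k_1$, and hence $k_1\le\bar C$.

Each step multiplies the linear residuals by $1-\alpha_k$, while $\mu_{k+1}\ge(1-\alpha_k)\mu_k$. Thus at every iterate

$$|x_4-\eta(x_3-t)|\le C\mu.\tag{5.6}$$

For $k<k_1$, Lemma 5.1(ii) therefore gives $|s_4^{k+1}|\le\max\{|s_4^k|,C\}+\bar C\eta$. For small $t$ we obtain $\max\{1,|s_4^{k_1}|\}\le C_1-2$, with $C_1$ independent of $\bar h$.

*One later step.* Suppose that an iterate satisfies

$$h\le\bar h,\qquad\mu>t^4,\qquad\mu^+=\mu_0\gamma h^2,\qquad|s_4|\le C_1.\tag{5.7}$$

By Lemma 4.1(ii), $\|G\|\le Ch$. So $(s_4)_-\le Ch$, and $(\bar x,\bar s)$ is within $Ch$ of a complementary pair. Since $x_1=1+O(h)$ and $(s_2,s_3)=(-1,0)+O(h+\eta)$, both members of that pair are nonzero. They are thus multiples of $(1,\mathbf n)$ and $(1,-\mathbf n)$ for a unit vector $\mathbf n$. It follows that

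$$d\le C(h+\eta).\tag{5.8}$$

Using (5.2), (5.4) and $\mu\ge\max\{t^4,\mu_0\gamma h^2\}$, we get

$$|s_4^+-B|\le\eta(t+d^+)/\mu\le t^4/\mu+Ct^2(1+|s_4^+|).$$

Also $\eta h\le C\mu$, so (5.6) and (5.8) give $|x_4|\le C\mu$. Hence $|B|\le\max\{1,|s_4|\}$, and

$$\begin{gathered}|s_4^+|\le\max\{1,|s_4|\}+t^4/\mu+Ct^2,\\ d^+\le C(h^2+\eta),\qquad|x_4^+|\le C(h^2+t^4).\end{gathered}\tag{5.9}$$

Next we bound $(s_4^+)_-\le B_-+(x_4^+)_+/\mu$. If $s_4<0$, then $\hat s_4\le C\mu$, so $\chi\le C$ by (5.4). In all cases, therefore, $B_-\le\mu|x_4|+C\mu(s_4)_-\le Ch^2$. If $x_4^+>0$, then $t<d^+$, so $t\le Ch^2$ and $x_4^+/\mu\le C\eta\le Ch^2$. Thus $(s_4^+)_-\le Ch^2$, and (5.3) gives

$$h^+\le C_2(h^2+t^4),\tag{5.10}$$

with $C_2\ge1$ independent of $\bar h$.

*Induction.* Choose $\bar h$ small and $C_3\ge C_2(1+1/(\mu_0\gamma))$ large, so that

$$C_2(\bar h+1/C_3)\le\min\{\tfrac14,\sqrt{1-\vartheta}\}.$$

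Let $k_2$ be the first index with $h\le C_3t^4$. For small $t$ we have $k_2>k_1$, and (5.7) holds at $k_1$.

Suppose that (5.7) holds at $k_1,\dots,k$, where $k<k_2$. By (5.10), the full step is accepted and $h^+\le h/4$. If $k+1<k_2$, then (5.10) and $h^+>C_3t^4$ imply $\mu^+>t^4$ and $h^+\le2C_2h^2$.

From index $k_1+1$ on, $\mu$ decreases by a factor of at least $16$ per step, and there are $O(\log(1/t))$ steps. So the increments $t^4/\mu+Ct^2$ in (5.9) have sum at most $2$, and $|s_4^+|\le C_1$. Hence (5.7) holds for all $k_1\le k<k_2$. Assertion (a) follows from $h^+\le2C_2h^2$ and $2C_2\bar h\le\frac12$.

The last step is full, and the argument for (5.8) applies at $k_2$ with $\tau=C_3t^4$ in place of $h$. This gives (b). □

*Proof of Theorem 5.1.* (i) If $\Psi$ never falls to $1$, there is nothing to prove. At the first iterate with $\Psi\le1$ we have $\Gamma\le1$ and $\mu_0\gamma\le\mu\le1$. By Lemma 4.1(i), this iterate is bounded in terms of the parameters alone. The proof of Lemma 5.2 can be started there, with constants independent of the initial point.

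From $k_2$ on, monotonicity allows us to apply Lemma 4.2 with $\tau=C_3t^4$. Each step changes $x_3$ by at most $Ct^2$, and $|x_3^{k_2}|\le Ct^3$. Hence $x_3^k\le t/2$ for $k_2\le k\le k_2+c'/t$. As in the proof of Theorem 4.2, these iterates have $\|G\|\ge t^4/\sqrt5$.

On the other hand, $\|(x^*,s^*)\|\le Ct^{-2}$. Lemma 4.1(i), applied with the solution, and (4.5) give $\|G\|\le Ct^{-2}h$. Thus $h\ge t^6/C>t^7$ at these iterates. Earlier iterates have $h>t^4$.

(ii) We follow the sequence of full steps from $z^{k_2}$, and then check that the line search accepts all of them. Along this sequence, $\mu\le Ct^8$ from index $k_2+1$ on.

*The first three steps.* Suppose that

$$d\le Ct,\qquad|v|\le Ct,\qquad|x_4|+(s_4)_-\le Ct^4.\tag{5.11}$$

This holds at $k_2$ by Lemmas 5.2 and 4.1(ii). By Lemma 5.1(ii),

$$v^+=\frac{\eta B+\chi\eta^2\big(t-(x_3^+-v^+)\big)}{1+\chi\eta^2},\qquad|\eta B|\le Ct.\tag{5.12}$$

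Together with (5.2), this gives $|v^+|\le Ct$ and

$$|x_2^+-1|+|s_1^+-1|+|x_3^+-v^+|\le Ct^2.$$

It also gives $(s_4^+)_-\le B_-\le Ct^4$. So (5.11) persists for three steps, with larger constants, and $h^+\le Ct^2$ by (5.3).

We claim that $\chi\ge t^{-7}$ at index $k_2+1$ or $k_2+2$. If this fails at $k_2+1$, then $\mu\chi\le Ct$ there, so $(s_4^+)_-\le B_-\le Ct^5$. Consequently

$$s_4^+-x_4^+=(1-\eta^2)s_4^++t^4-\eta(x_3^+-v^+)\ge t^4/2.$$

At index $k_2+2$ we then have $\hat s_4\ge t^4/4$, and (5.4) gives $1/\chi\le Ct^8$. This proves the claim.

When $\chi\ge t^{-7}$, (5.12) gives $v^+=t+O(t^2)$. Thus, at index $k_2+2$ or $k_2+3$,

$$d_*:=\|(\bar x-\bar x^*,\bar s-\bar s^*)\|\le Ct^2.$$

*The remaining steps.* Put $\nu:=t^{-5}\mu\le Ct^3$ and $J:=d_*+\nu$. When $d_*\le Ct^2$, we have $t^{-2}/2\le s_4\le2t^{-2}$. So $1/\chi\le2\mu$ by (5.4), and

$$\eta|x_3^+-t|=|x_4^+|\le2\mu(|B|+|s_4^+|)\le C\mu(t+d_*^+)/\eta .$$

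Expand the Newton equation for $\bar\varphi$ about its zero $(0,\bar x^*,\bar s^*)$. Since $\bar\varphi'(\zeta)=\bar\varphi'(\zeta^\circ)+O(t)$, (5.5) yields $d_*^+\le C(d_*^2+\mu+|x_3^+-t|)$. Combining these estimates with (5.3) and $\mu^+\le h^2$, we obtain

$$d_*^+\le C(d_*^2+\nu),\qquad h^+\le C(J^2+t^3J),\qquad\nu^+\le\min\{\nu,t^{-5}h^2\}.$$

In particular, $J\le Ct^3$ at an index not exceeding $k_2+4$. From any index $k$ with $J_k\le Ct^3$, these inequalities give successively

$$J_{k+1}+J_{k+2}\le CJ_k,\qquad h_{k+1}\le Ct^3J_k,\qquad\nu_{k+2}\le CtJ_k^2,\qquad J_{k+3}\le CJ_k^2 .$$

For small $t$ we have $J_{k+3}\le J_k$, so the argument repeats with the same constants. Altogether,

$$h_{k_2+j}\le t^{\,2^{j/3}/4}\qquad\text{for all }j\ge1.\tag{5.13}$$

*Acceptance.* Step 3 gives $\Gamma_{k+1}\ge\frac12\lambda_{\min}\Gamma_k$. By Lemma 5.2(a), $k_2-k_1\le3+\log_2\log_2(1/t)$. Hence

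$$\Gamma_{k_2+j-1}\ge C^{-1}(\lambda_{\min}/2)^j\big(\log_2(1/t)\big)^{-C}.$$

For small $t$, (5.13) now implies $h_{k_2+j}^2\le(1-\vartheta)\Gamma_{k_2+j-1}$ for all $j\ge1$. So every full step is accepted.

If $\varepsilon\ge t$, Lemma 5.2 gives $h\le\varepsilon$ within $k_1+1+\log_2\log_2(1/\varepsilon)$ iterations. If $\varepsilon<t$, then $k_2\le C+\log_2\log_2(1/\varepsilon)$, and by (5.13) a further $7+3\log_2\log_2(1/\varepsilon)$ iterations suffice. □

## 6. Conclusions

For the CHKS function and $M\ge2$, the worst-case cost of keeping the residual and its linearization below $M$ times the initial residual is of order $\sqrt\kappa/M$, apart from an additive term of order $\sqrt r$ times a logarithm. Four variables already realize this cost. The Zhang–Hager line search cannot avoid it, because it never exceeds the initial residual. On particular problems, however, that line search turns an exponential iteration count into a logarithmic one.

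Our lower bound also covers $1\le M<2$ and the regularized function $\varphi$. We have not proved a matching upper bound in these two cases.
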